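# How Many Samples Does an H-Divergence Test Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An H-divergence test compares two samples through a decision task, whose loss can be tailored to the differences of interest. We study how much this freedom achieves when the loss is fixed before the data are seen. The goal is to detect every change of at least $\epsilon$ in the probability of some event from a given class. We analyze the permutation test of Zhao et al. (2022) with its usual combining functions, at level 0.05 and power 0.999. For fixed $\epsilon\le1/4$, the best loss needs $\Omega(L^2+\sqrt V)$ and $O(VL^2)$ samples, where $L$ is the dual Littlestone dimension of the class and $V$ its VC dimension. The lower bound allows unbounded losses and is tight for bounded $V$. For small $\epsilon$, the best such test can need exponentially more samples than an unrestricted test, and exponentially fewer than every fixed-kernel MMD test. Finally, when the mixture may also be estimated by pooling, we find a sharp threshold for tuning. As the sample size grows, a choice among $K$ tests can detect all Kolmogorov–Smirnov shifts of size $\epsilon$ if $\epsilon>1/(K+1)$, and cannot if $\epsilon<1/(K+1)$.

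## 1 Introduction

Deciding whether two samples share a distribution is a basic task in statistics. No test has power against every alternative at a fixed sample size, so a modeler must say which differences matter. Zhao et al. (2022) proposed to do so with a loss function. Their H-divergence measures how much harder a decision task becomes when two distributions are mixed. The family contains every squared maximum mean discrepancy (MMD, Gretton et al., 2012), and its tests outperformed kernel tests on several benchmarks. Their theory bounds estimation error for a given loss. It does not say which differences *some* loss can detect, or at what cost.

We address this question for a class $\mathcal F$ of events. Thresholds on the line give the Kolmogorov–Smirnov problem, and coordinates of a binary vector give sparse mean shifts. For unrestricted procedures the governing quantity is the VC dimension; see Aiyer et al. (2026) and Bun et al. (2026) for recent work on evaluation and testing against such classes. For H-divergence tests we find a further cost: the square of the dual Littlestone dimension.

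Table 1 lists some consequences. The last two rows show that H-divergence tests can be far stronger than all fixed-kernel tests. This complements rate lower bounds for MMD against smooth alternatives (Balasubramanian et al., 2021; Hagrass et al., 2024). The first two rows show that they can be far weaker than elementary tests, whatever loss or generative model is used.

| Class of events | Unrestricted test | Best H-divergence test | Best MMD test |
|---|---|---|---|
| Thresholds on $N$ points | $O(1)$ | $\Theta(\log^2N)$ | $\Omega(\log N)$ |
| Coordinates of $\{0,1\}^k$ | $O(\log k)$ | $\Theta(k^2)$ | $\Theta(k)$ |
| Parities on $\{0,1\}^k$ | $O(k)$ | $\Omega(k^2)$, $O(k^3)$ | $\Omega(2^k)$ |
| Lines in the plane $\mathbb F_s^2$ | $O(1)$ | $O(1)$ | $\Omega(s)$ |

Table 1: Sample sizes for a fixed, sufficiently small $\epsilon$, with the loss or kernel fixed in advance. The H-divergence column uses the subsampled estimator of Zhao et al., and the MMD column uses the usual pooled estimator.

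The qualitative link between trees and uniformly convex functions is classical (Enflo, 1972; Pisier, 1975; Grelier & Raja, 2022), and Srebro et al. (2011) used it in online learning. Our upper bound adapts that construction. Our main contributions are the lower bounds, which concern the finite-sample permutation test itself and assume no boundedness or concentration of the loss.

## 2 Background

### 2.1 Probability Divergences

Let $\mathcal X$ be a standard Borel space. Let $\mathcal F$ be a countable class of measurable functions $\mathcal X\to\{0,1\}$, not all constant.

**Integral Probability Metrics** We measure shifts by the IPM $d(p,q)=\sup_{f\in\mathcal F}|\mathbb E_pf-\mathbb E_qf|$.

**H-Divergences** A loss $\ell:\mathcal X\times\mathcal A\to\mathbb R$ has entropy $H_\ell(p)=\inf_a\mathbb E_p\ell(X,a)$. We require only that it be finite and measurable on empirical distributions. With $r=(p+q)/2$,
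$$D_\ell^\phi(p\|q)=\phi\big(H_\ell(r)-H_\ell(p),\,H_\ell(r)-H_\ell(q)\big).$$
We call the combining function $\phi$ *standard* if
$$\tfrac12(\theta+\lambda)\le\phi(\theta,\lambda)\le\max(\theta,\lambda,0).$$
This covers the H-Jensen Shannon divergence $D^{\rm JS}_\ell$ (the average), the H-Min divergence (the maximum), and power means of order at least one of the positive parts.

### 2.2 Two Sample Test

We observe independent samples $S=(x_1,\dots,x_m)\sim p^m$ and $S'=(x_1',\dots,x_m')\sim q^m$, and identify samples with their empirical distributions.

**Estimators** The *subsampled* estimator of Zhao et al. replaces $(p,q,r)$ by $(S,S',R)$, where $R$ takes $x_i$ or $x_i'$ according to independent fair coins. The *pooled* estimator of $D_\ell^{\rm JS}$ replaces $r$ by $\bar R=(S+S')/2$ instead. The MMD statistic of a feature map $\Phi$ into a Hilbert space is $\|\mathbb E_S\Phi-\mathbb E_{S'}\Phi\|$. Its square is a pooled estimator.

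**Permutation Test** The p-value is the probability that the statistic, recomputed after a uniform permutation of the $2m$ points and with fresh coins, is at least its observed value. The test rejects when the p-value is at most $0.05$.

### 2.3 Complexity Measures

Let $V$ be the larger of 1 and the VC dimension of $\mathcal F$.

Consider complete binary trees with a function $f_v\in\mathcal F$ at each internal node $v$ and a point at each leaf, such that $f_v(x)=b$ for all leaves $x$ below child $b\in\{0,1\}$ of $v$. The *dual Littlestone dimension* $L$ is the supremum of their depths.

## 3 Definition and Theoretical Properties

### 3.1 Bounded Losses

We begin with a heuristic. Put the uniform distribution on the leaves below each node of such a tree. Siblings are then at distance 1, and their parent is their mixture. If $0\le\ell\le1$, following the child of smaller entropy leads to two siblings with divergence at most $1/L$. Sampling noise of order $1/\sqrt m$ then suggests $m\gtrsim L^2$.

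This is not a proof, even for bounded losses. The noise may be tiny exactly where the divergence is tiny, and a permutation test adapts to the local noise. Nevertheless, the prediction is correct.

### 3.2 General Losses

**Definition 1.** Fix a standard $\phi$. Let $m_H(\epsilon)$ be the least $m$ for which some loss gives the subsampled test power at least $0.999$ against all $p,q$ with $d(p,q)\ge\epsilon$. The loss may depend on $\mathcal F$, $\epsilon$ and $m$. Define $m_{\rm MMD}(\epsilon)$ likewise, over all feature maps. Either quantity is $\infty$ if no such $m$ exists.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every class $\mathcal F$, every standard $\phi$ and every $0<\epsilon\le1/4$,*
$$c\max\Big(\frac{L^2}{\epsilon^2},\sqrt V\Big)\le m_H(\epsilon)\le C\,\frac{VL^2}{\epsilon^6}.$$

For fixed $\epsilon$, this determines $m_H$ up to a polynomial for every class, and up to a constant when $V$ is bounded. All proofs are in Appendix A.

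### 3.3 Properties Behind the Lower Bound

The lower bound uses only one feature of the test.

**Lemma 1.** *If $\phi$ is standard and the subsampled test rejects, then $H_\ell(R)>\min(H_\ell(S),H_\ell(S'))$.*

A *splitting tree of separation $\eta$* is a complete binary tree of finitely supported distributions in which each parent is the average of its children and siblings are at distance at least $\eta$.

**Theorem 2.** *Let $h:\mathcal X^m\to\mathbb R$ be any symmetric function. Suppose that*
$$\Pr\big[h(R)>\min(h(S),h(S'))\big]\ge0.999\tag{1}$$
*for all finitely supported $p,q$ with $d(p,q)\ge\epsilon$. Then every splitting tree of separation $4\epsilon$ has depth less than $80\sqrt m$.*

The proof works for any IPM and does not use concavity. So $h$ may also be the training loss reached by any deterministic optimizer that ignores the order of its data.

The idea is to run two copies of the tree inside one mixture. A step down the first copy lowers a quantile of $h$, with some probability to spare. The spare probability pays for moving the second copy a distance of order $1/\sqrt m$ back toward the root. In a deep tree the second copy is restored before the first is used up. The copies then exchange roles, and the quantile decreases forever on a finite set.

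### 3.4 Relationship to MMD

Define the *margin* $\kappa$ as the supremum of the numbers $t\ge0$ with the following property. Every finite $\mathcal X_0\subset\mathcal X$ has a feature map of diameter at most 1 under which, for each $f\in\mathcal F$ that is nonconstant on $\mathcal X_0$, the convex hulls of $\{f=0\}$ and $\{f=1\}$ are at distance at least $t$.

**Theorem 3.** *Let $\mathcal X$ be countable. There is a universal $\epsilon_0>0$ such that $m_{\rm MMD}(\epsilon)\ge1/(10\epsilon^2\kappa^2)$ for $\epsilon\le\epsilon_0$. If $\kappa>0$, then $m_{\rm MMD}(\epsilon)<\infty$ for every $\epsilon>0$.*

Simple classes can have very small margins (Ben-David et al., 2002; Forster, 2002). Theorem 3 turns this into a limit on test power, which gives the separations in Table 1.

## 4 Application: Tuning the Loss

Zhao et al. select their model family and combining function on a separate training split. One may also hope to escape Theorem 1 by pooling. For the Kolmogorov–Smirnov distance on $\mathbb R$, we find the threshold for these two options together.

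A *menu* is a list of $K$ tests, which may depend on $m$. Each is either a subsampled test with any loss and standard $\phi$, or a pooled H-Jensen Shannon test with any loss. Let
$$\Pi_m(K,\epsilon)=\sup_{\text{menus}}\ \inf_{d(p,q)\ge\epsilon}\ \max_{j\le K}\ \Pr[\text{test }j\text{ rejects}].$$
The maximum bounds the power of any selection from the menu that uses independent data.

**Theorem 4.** *Let $d$ be the Kolmogorov–Smirnov distance on $\mathbb R$, and fix $K\ge1$ and $0<\epsilon\le1$.*

1. *If $\epsilon>1/(K+1)$, then $\Pi_m(K,\epsilon)\to1$. Pooled tests with quantile losses achieve this.*
2. *If $\epsilon<1/(K+1)$, then $\limsup_m\Pi_m(K,\epsilon)\le0.8$.*

Intuitively, on a suitable subset of the line each test is reliably sensitive near at most one quantile. A shift can hide between the $K$ quantiles. The use of Ramsey's theorem to find this subset follows Alon et al. (2019).

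# A Proofs

## A.1 The Quadratic Lower Bound

*Proof of Lemma 1.* If the conclusion fails, the observed statistic is at most 0. We show that the permuted statistic is nonnegative with probability at least $1/4$, so the test does not reject.

Condition on the unordered pairs $\{x_i,x_i'\}$ of the permuted data. For $a\in\{0,1\}^m$, let $R_a$ take element $a_i$ of pair $i$. The three permuted samples are $R_a,R_{\bar a},R_b$, where $a,b$ are independent and uniform and the bar denotes complement. By symmetry, each of $R_a,R_{\bar a},R_b,R_{\bar b}$ maximizes $H_\ell$ among the four with probability at least $1/4$. When $R_b$ does, both arguments of $\phi$ are nonnegative. $\square$

*Proof of Theorem 2.* Let the tree have depth $T$ and root $\rho$. All distributions below are on the finite set $\mathcal X_0=\operatorname{supp}\rho$. List the values of $h$ on $\mathcal X_0^m$ as $h_1<\dots<h_N$. Put $E_j=\{h\le h_j\}$ and $E_0=\emptyset$, and define
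$$P_j(a,b)=\max_\nu\Big(\frac a4+\frac b4+\frac\nu2\Big)^m(E_j),$$
where $\nu$ ranges over distributions. This is symmetric in $a,b$, with $P_N=1$ and $P_0=0$. We need two lemmas.

**Lemma 2.** *If $a$ is an internal node and $P_j(a,b)\ge0.1^2$, then some child $a'$ of $a$ has $P_{j-1}(a',b)\ge0.11^2$.*

**Lemma 3.** *Let $b_t=(\cos^2t)\,b+(\sin^2t)\,\rho$. Then $\big|\sqrt{P_j(a,b_s)}-\sqrt{P_j(a,b_t)}\big|\le\sqrt m\,|s-t|/2$.*

Suppose that $T\ge80\sqrt m$ and $P_j(\rho,b)\ge0.01$. Starting from $a=\rho$ and $t=0$, alternate two moves. First apply Lemma 2, which moves $a$ to a child, lowers $j$ by one, and leaves $\sqrt{P_j(a,b_t)}\ge0.11$. Then increase $t$ by $\pi/(2T)$. By Lemma 3 this lowers the square root by at most $\pi/320<0.01$.

After $T$ rounds we have $P_{j-T}(a,\rho)\ge0.01$ for some leaf $a$. By symmetry $P_{j-T}(\rho,a)\ge0.01$, so we can start again. Beginning with $j=N$, the index eventually reaches 0. This contradicts $P_0=0$. $\square$

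*Proof of Lemma 2.* Let $\gamma=0.01$. Take a maximizing $\nu$ and put $r=a/4+b/4+\nu/2$. The function $\psi=\gamma1_{E_j}/P_j(a,b)$ takes values in $[0,1]$ and has mean $\gamma$ under $r^m$. No other choice of $\nu$ gives it a larger mean.

**Single points have little influence.** Let $\psi_1(z)=\mathbb E\psi(z,X_2,\dots,X_m)$ with $X_i\sim r$. Replacing $\nu$ by $(1-1/m)\nu+\delta_z/m$ gives a mixture that dominates the measure $(1-1/m)r+\delta_z/(2m)$. Expand the $m$-th power of this measure and keep the terms with exactly one factor $\delta_z$. Maximality gives
$$\gamma\ge\tfrac12(1-1/m)^{m-1}\psi_1(z)\ge\psi_1(z)/6.$$
So $g=\psi_1-\gamma$ has mean zero and $|g|\le5\gamma$.

Let $Y=\sum_ig(X_i)$ and $v=\mathbb EY^2=\mathbb E[\psi Y]$. Then $\mathbb EY^4\le25\gamma^2v+3v^2$, and Hölder's inequality gives $v^4\le\gamma^3\,\mathbb EY^4$. Hence
$$(v/\gamma)^3\le0.0025+0.03\,(v/\gamma),$$
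which forces $v\le\gamma/4$. This step is an elementary instance of the global hypercontractivity principle of Keevash et al. (2024).

**Subsampling contracts.** Define $p,q$ by replacing $a$ in $r$ with its two children. Then $r=(p+q)/2$ and $d(p,q)\ge\epsilon$.

Consider the operator $A:L^2(r)\to L^2(p\otimes q)$ given by $(Af)(x,x')=(f(x)+f(x'))/2$. It preserves constants and means. For $f$ of mean zero,
$$\|Af\|^2=\tfrac14(\operatorname{Var}_pf+\operatorname{Var}_qf)\le\tfrac12\|f\|^2.$$
Let $u=\mathbb E[\psi(R)\mid S,S']=A^{\otimes m}\psi$, and let $\psi=\sum_{I\subset[m]}\psi_I$ be the Hoeffding decomposition. The images of the components are orthogonal, and the components with $|I|=1$ have total squared norm $v$. Since $\|\psi\|^2\le\gamma$,
$$\mathbb Eu^2\le\sum_I2^{-|I|}\|\psi_I\|^2\le\gamma^2+\frac v2+\frac{\gamma-\gamma^2-v}4\le0.0032.$$

**One child gains probability.** Let $B$ be the event that $S$ or $S'$ lies in $E_{j-1}$. If $\psi(R)>0$ and $B$ fails, then the event in (1) fails. Therefore $\mathbb E[u1_B]\ge0.01-0.001$. By Cauchy–Schwarz,
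$$p^m(E_{j-1})+q^m(E_{j-1})\ge\Pr[B]\ge\frac{0.009^2}{0.0032}>2\cdot0.11^2.\qquad\square$$

*Proof of Lemma 3.* Fix $\nu$ and let $r_t=a/4+b_t/4+\nu/2$. At each point, $\sqrt{r_t}$ is the Euclidean length of
$$\big(\sqrt{a/4+\nu/2},\ \tfrac12\sqrt b\cos t,\ \tfrac12\sqrt\rho\sin t\big).$$
Hence $\|\sqrt{r_s}-\sqrt{r_t}\|_2\le|s-t|/2$. Squared Hellinger distance is subadditive over products, and $\sqrt{r_t^m(E_j)}=\|1_{E_j}\sqrt{r_t^m}\|_2$. This gives the bound for each $\nu$, and so for the maximum. $\square$

*Proof of Theorem 1, lower bound.* Section 3.1 gives a splitting tree of separation 1 and any finite depth $L'\le L$. Average $J=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$ copies of it, and split the copies one after another. This gives depth $JL'$ and separation $1/J\ge4\epsilon$. Lemma 1 and Theorem 2 yield $m_H(\epsilon)\ge(L/(640\epsilon))^2$.

The other term is the usual birthday bound. Let $q$ be uniform on a shattered set of size $2k$, and let $p$ be uniform on a random half of it, so that $d(p,q)\ge1/2$. Given that $S$ has no repeated point, the data have the same law as under the null $(q,q)$. The two laws are therefore within $m^2/(2k)$ in total variation, so every test needs $m\ge\sqrt k$. $\square$

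## A.2 The Upper Bound

For an IPM $d'$, let $U_m=\sup_p\mathbb E\,d'(S,p)$.

**Lemma 4.** *Suppose that $H_\ell$ is 1-Lipschitz for $d'$, that $D_\ell^{\rm JS}(p\|q)\ge\delta>0$, and that $U_m\le\delta/4000$. Then the subsampled test with any standard $\phi$ has power at least $0.999$.*

*Proof.* The observed statistic is at least $\delta-d'(R,r)-\frac12d'(S,p)-\frac12d'(S',q)$. By Markov's inequality it is at least $\delta/2$ with probability at least $0.999$.

After a permutation, the statistic is at most $d'(R,\bar R)+d'(S,\bar R)$, because $d'(S,\bar R)=d'(S',\bar R)$. Both $R$ and $S$ are now samples without replacement from $\bar R$. The mean of a convex function of the empirical distribution is no larger without replacement than with it (Hoeffding, 1963). So this upper bound has mean at most $2U_m$, and reaches $\delta/2$ with probability at most $0.001$. $\square$

The same argument shows that an MMD test has power $0.999$ when the population MMD is at least $\delta$ and $U_m\le\delta/4000$ for that MMD.

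*Proof of Theorem 1, upper bound.* Assume $L,V<\infty$. We use two published facts.

* For $d'=d$ we have $U_m=O(\sqrt{V/m})$ (Dudley, 1978).
* A binary class of Littlestone dimension $L$ admits online prediction with regret at most $C_0\sqrt{LM}$ over $M$ rounds (Alon et al., 2021).

Apply the second fact to the class $\{f\mapsto f(x):x\in\mathcal X\}$, with labels $(1+\sigma_s)/2$ for signs $\sigma_s$. It gives predictions $y_s\in[0,1]$, depending only on $f_1,\dots,f_s$ and $\sigma_1,\dots,\sigma_{s-1}$, such that for every sequence and every $x$,
$$\sum_{s=1}^M\sigma_s\,(f_s(x)-y_s)\le C_0\sqrt{LM}.\tag{2}$$
Take $M=\lceil256C_0^2L/\epsilon^2\rceil$.

**A bounded potential.** Let $\mathcal C$ be the closed convex hull of the vectors $(f(x))_{f\in\mathcal F}$ in the compact product space $[0,1]^{\mathcal F}$. It contains $\mu_p=(\mathbb E_pf)_f$ for every $p$. Write $\|\cdot\|$ for the supremum norm. Inequality (2) remains true with $\mu(f_s)$ in place of $f_s(x)$, for any $\mu\in\mathcal C$.

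Consider a finite martingale $\mu_t=\mu_{t-1}+\sigma_t\xi_t$ in $\mathcal C$, with fair signs $\sigma_t$ and predictable $\xi_t$. Call step $t$ *large* if $\|\xi_t\|>\epsilon/8$, and let $N$ count the large steps. At each large step choose $f_t$ predictably with $\xi_t(f_t)>\epsilon/8$, negating both $\xi_t$ and $\sigma_t$ if necessary.

Feed the first $M$ large steps to the predictor, appending zero steps if there are too few. Evaluate (2) at the final value of the martingale and take expectations. The terms $\sigma_ty_t$ have mean zero, and each remaining term contributes $\xi_t(f_t)$. Thus
$$\frac\epsilon8\,\mathbb E\min(N,M)\le C_0\sqrt{LM}\le\frac{\epsilon M}{16}.$$
So $\mathbb E\min(N,M)\le M/2$ and $\Pr[N\ge M]\le1/2$. Restarting after every $M$ large steps gives $\mathbb EN\le M$.

Let $\Psi_0(\mu)$ be the supremum of $\mathbb EN$ over martingales started at $\mu$. Let $\Psi$ be its upper semicontinuous envelope. Then $0\le\Psi\le M$ and
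$$\Psi\Big(\frac{\mu+\mu'}2\Big)\ge\frac{\Psi(\mu)+\Psi(\mu')}2+1\{\|\mu-\mu'\|>\epsilon/4\}.\tag{3}$$
For $\Psi_0$ this follows by prepending one step. It passes to $\Psi$ because the condition in the indicator is open. Being midpoint concave and upper semicontinuous, $\Psi$ is concave.

**The loss.** Put $\delta=\epsilon/(4M)$ and
$$G(p)=\max_{\mu\in\mathcal C}\big[\delta\Psi(\mu)-\|\mu_p-\mu\|\big].$$
This function is 1-Lipschitz for $d$. Since $G\ge0$, every maximizer is within $\epsilon/4$ of $\mu_p$. If $d(p,q)\ge\epsilon$, maximizers for $p$ and $q$ are therefore at least $\epsilon/2$ apart. Using their midpoint in (3) gives $G(r)\ge\frac12(G(p)+G(q))+\delta$.

Let $\mathcal A$ consist of the finitely supported $a\in\mathbb R^{\mathcal F}$ with $\sum_f|a_f|\le1$, and set
$$\ell(x,a)=\sum_fa_ff(x)+\max_{\mu\in\mathcal C}\big[\delta\Psi(\mu)-\langle a,\mu\rangle\big].$$
We have $-\|\mu_p-\mu\|=\inf_a\langle a,\mu_p-\mu\rangle$. Since $\mathcal C$ is compact, Sion's minimax theorem gives $H_\ell=G$. Lemma 4 now applies with $m=O(V/\delta^2)=O(VL^2/\epsilon^6)$. $\square$

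## A.3 Kernels and Examples

*Proof of Theorem 3.* Suppose that $\Phi$ achieves the required power with $m$ samples, where $\epsilon\le0.01$. Fix $t>\kappa$ and a finite set $\mathcal X_0$ on which margin $t$ is impossible. The map $\Phi$ cannot be constant on $\mathcal X_0$, so rescale it to have diameter 1 there. There are then distributions $p_0,q_0$ on $\mathcal X_0$ with $d(p_0,q_0)=1$ whose mean embeddings are within $t$.

Let $\nu$ be uniform on two points of $\mathcal X_0$ at feature distance 1. Set $p=(1-\epsilon)\nu+\epsilon p_0$ and $q=(1-\epsilon)\nu+\epsilon q_0$, so that $d(p,q)=\epsilon$. Suppose that $m\epsilon^2t^2\le0.1$. Since $\Pr[x_i=x_i']\ge1/2-\epsilon$, the vector $Z=\sum_i(\Phi(x_i)-\Phi(x_i'))$ satisfies
$$\mathbb E\|Z\|^2\le m(1/2+\epsilon)+m^2\epsilon^2t^2\le0.61m.$$
Hence $\|Z\|^2\le m$ with probability at least $0.39$.

With probability tending to one as $m\to\infty$, each of the two chosen points makes up at least $49\%$ of the pooled data. Project the features onto the line through these two points. The projected data lie in an interval of length 1 and have variance at least $0.24$. So the projection of the permuted $Z$ has mean zero and variance at least $0.48m$.

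The central limit theorem for sampling without replacement (Hájek, 1960) holds uniformly over such data. It shows that the permuted $\|Z\|^2$ is at least $m$ with probability at least $\Pr[|\mathcal N(0,1)|\ge1.45]-o(1)>0.05$. The power is therefore at most $0.7$ for all $m\ge m_0$, where $m_0$ is universal.

If $m<m_0$ and $\epsilon\le1/(4m_0)$, the data are within $1/2$ in total variation of the null $(\nu,\nu)$, so the power is at most $0.55$. Both cases are contradictions. Thus $m>1/(10\epsilon^2t^2)$, and we let $t\downarrow\kappa$.

Now let $\kappa>0$. On each finite set there are $\Phi$, $w_f$ and $t_f$, with $\|\Phi\|,\|w_f\|,|t_f|\le1$, such that
$$(2f(x)-1)\big(\langle w_f,\Phi(x)\rangle-t_f\big)\ge\kappa/4\quad\text{for all }f,x.$$
A diagonal argument on the Gram matrices and the numbers $t_f$ gives the same on all of $\mathcal X$.

Choose a polynomial $Q$ within $\epsilon/4$ of $1\{u>0\}$ on $\kappa/4\le|u|\le2$. The functions $Q(\langle w_f,\Phi(\cdot)\rangle-t_f)$ have norm at most some $B=B(\epsilon,\kappa)$ in the reproducing kernel Hilbert space of $\exp\langle\Phi(x),\Phi(x')\rangle$. For this kernel, $d\le\epsilon/2+B\cdot\mathrm{MMD}$ and $U_m\le\sqrt{e/m}$. The remark after Lemma 4 finishes the proof. $\square$

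*Proof of Table 1.* The unrestricted column follows from $U_m=O(\sqrt{V/m})$. In general $L\le\log_2|\mathcal X|$. Also $\kappa^2\le2/L$: features of diameter 1 have variance at most $1/2$, and the increments of the mean embedding down a tree are orthogonal.

* **Thresholds** have $V=1$ and $L=\lfloor\log_2N\rfloor$.
* **Coordinates** have $V=O(\log k)$ and $L=k$. The loss $\|x-a\|_2^2/k$ has $D_\ell^{\rm JS}\ge\epsilon^2/(4k)$. Its entropy is 1-Lipschitz for $d'=\|\mathbb E_pX-\mathbb E_qX\|_1/k$, which has $U_m\le m^{-1/2}$. Lemma 4 gives $O(k^2)$. The linear kernel has $\mathrm{MMD}\ge\epsilon$ and $U_m\le\sqrt{k/m}$, which gives $O(k)$.
* **Parities** have $V=L=k$. The uniform distributions on the two sides of a nontrivial parity $\chi$ have mean embeddings differing by $2\hat\Phi(\chi)$. Parseval's identity gives $\kappa^2\le2/(2^k-1)$.
* **Lines** have $V,L\le2$, since two lines share at most one point. Center $\Phi$, and let $\mu_l$ be its mean on a random line $l$. Two independent points of $l$ coincide with probability $1/s$. Otherwise they form a uniform distinct pair, whose expected inner product is nonpositive. So $\mathbb E\|\mu_l\|^2\le1/(2s)$. The mean off $l$ is $-\mu_l/(s-1)$, and hence $\kappa^2\le2/s$. $\square$

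## A.4 The Threshold for Tuning

*Proof of Theorem 4, part 1.* Use the losses $\tau(x-a)_++(1-\tau)(a-x)_+$ for $\tau=j/(K+1)$, $j=1,\dots,K$. A sample with distribution function $P$ has entropy $\int\min\{(1-\tau)P,\tau(1-P)\}$. Let $P,Q$ be the two empirical distribution functions and $F$ their average. The pooled statistic equals
$$\frac12\int\big(|P(s)-F(s)|-|F(s)-\tau|\big)_+\,ds.$$

Fix $\eta>0$ with $8\eta<\epsilon-1/(K+1)$. After exchanging $p,q$ if necessary, there are a point $t$ and one of our levels $\tau$ with
$$q((-\infty,t])+4\eta\le\tau\le p((-\infty,t])-4\eta.$$
With probability tending to one uniformly, $Q(t)\le\tau-3\eta$ and $P(t)\ge\tau+3\eta$. By monotonicity, $|P-F|=|Q-F|\ge2\eta$ wherever $|F-\tau|\le\eta$. The observed integrand is also positive just to the right of $t$.

All but a uniformly vanishing fraction of permutations satisfy $\sup|P-F|\le\eta$, as in Lemma 4. Their integrand vanishes unless $|F-\tau|<\eta$, and there it is strictly below the observed one. Their statistic is therefore strictly smaller, and the test rejects. $\square$

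For part 2 we need two lemmas. Call a relation on finite subsets of $\mathbb Q$ *invariant* if it depends only on the relative order of the points involved. Write $x_i$ for the $i$-th smallest element of a set $x$, and $x<y$ if all of $x$ lies below all of $y$. The first lemma is a form of the known canonical ordering theorem (see Fishburn & Graham, 1993).

**Lemma 5.** *An invariant total preorder on the $k$-subsets of an open interval of $\mathbb Q$ is lexicographic. That is, there is a list of indices, each with a preferred direction, such that $x,y$ are compared at the first listed index where they differ, and are equivalent if there is none.*

*Proof.* Call a move small if the coordinates stay in disjoint neighborhoods. A small increase of coordinate $i$ alone is always a gain, always a loss, or always neutral. Call $i$ active in the first two cases.

For active $i\ne j$, say that $i$ beats $j$ if a small move improving $i$ and worsening $j$ is a gain. Such a move cannot be neutral, since worsening $j$ slightly more gives a move of the same order type. Reversing moves shows that exactly one of $i,j$ beats the other. Composing moves shows that beating is transitive. List the active indices in this order.

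Suppose that $i$ is the first listed index where $x,y$ differ, and that $y_i$ is better. We can pass from $x$ to $y$ by small moves that each improve $i$ and alter at most one other coordinate, which is inactive or later in the list. Each such move is a gain. If there is no such $i$, neutral moves suffice. $\square$

**The limit order.** Fix $m\ge2$ and a menu. Consider formal rational combinations $z=\sum c_S[S]$ of $m$-subsets of $\mathbb Q$. An increasing map $\iota$ from the points of $z$ into $\mathbb N$ gives $z$ the value $\sum c_SH_\ell(\iota S)$.

There are countably many order types of combinations. Apply Ramsey's theorem to each in turn, passing to nested infinite subsets of $\mathbb N$. For each of the $K$ losses this assigns a sign to every type. Any finitely many of these signs are realized together on an infinite set.

For each loss, the signs define an invariant total preorder $\preceq$, compatible with addition and positive scalars. Let $|z|$ be the larger of $\pm z$. Write $z\lesssim z'$ if $|z|\preceq n|z'|$ for some integer $n\geq1$, and $z\ll z'$ if $z'\lesssim z$ fails.

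A split of $2m$ distinct points is described by the set $A\subset[2m]$ of ranks of the first sample. The pooled statistic orders splits as $W(A)=-[A]-[A^c]$ does.

**Lemma 6.** *Either all $W(A)$ are equivalent, or there are a sign $\sigma$ and a function $\operatorname{pos}$ such that*
$$\sigma\operatorname{pos}(A)<\sigma\operatorname{pos}(A')\implies W(A)\prec W(A').$$
*After reversing the line if necessary, there is an $i<m$ such that $\operatorname{pos}$ has one of two forms:*

*(a) $\operatorname{pos}(A)=\max(A_i,A^c_i)$;*

*(b) $\operatorname{pos}(A)$ is the $i$-th smallest element of whichever of $A,A^c$ contains $2m$.*

*Proof.* Call $z$ *balanced* if $\sum c_S1_S=0$. This implies $\sum c_S=0$. The differences $W(A)-W(A')$ are balanced, so we may assume that some balanced element is not equivalent to 0.

For a set $O$ of size $m+1$, let $O^-$ be its lowest $m-1$ points. The indicators of the $m$-subsets of $O$ form a basis of $\mathbb Q^O$. So there is a unique combination $c(O)$ of these subsets for which
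$$z(O,S)=[S]-\sum_{y\in S}[O^-\cup\{y\}]+c(O),\qquad O<S,$$
is balanced. Every balanced $z$ whose points lie above $O$ satisfies
$$z=\sum_Sc_S\,z(O,S).\tag{4}$$

**Step 1: sizes grow in one direction.** For $|x|=2m+1$, let $w(x)$ be the sum of $|z|$ over a basis of the balanced combinations on $x$, chosen by order type. By (4), $w(x)\succ0$.

Suppose that $w(x)\lesssim w(x')$ for all $x,x'$. Define the real ratio $z/w=\sup\{t\in\mathbb Q:tw\preceq z\}$. For $x<x'$, the ratio $w(x')/w(x)$ is a positive constant $\lambda$. Three successive sets give $\lambda^2=\lambda$, so $\lambda=1$. Any two sets lie below a common third, so all these ratios equal 1.

Thus $z\mapsto z/w(x)$ does not depend on $x$. It is an invariant linear functional on balanced elements, finite by (4). It takes one value on all $z(O,S)$, so (4) and $\sum c_S=0$ make it zero. But it equals 1 at the balanced element $w(x)$, a contradiction.

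By Lemma 5, after reversing the line if necessary, $w(x)\ll w(x')$ whenever $x<x'$. We define $z(O,S)$ in this orientation from now on.

**Step 2: one rank dominates.** Let $x$ lie above $O\cup O'\cup S'$. By (4),
$$z(O',S')\lesssim w(O'\cup S')\ll w(x)\lesssim z(O,S)$$
for some $S\subset x$. Apply Lemma 5 to the preorder $\lesssim$ on the elements $z(O,S)$, indexed by the sets $O\cup S$. The display holds whether $O$ is above or below $O'$. So the first listed index belongs to $S$, and its direction is upward. That is, for some $i\le m$,
$$S_i'<S_i\implies z(O',S')\ll z(O,S).\tag{5}$$
All $z(O,S)$ have the same nonzero sign. Fix $O$ below $[2m]$. By (4), differences of $W(A)$ equal differences of $-z(O,A)-z(O,A^c)$. If $i<m$, then (5) gives form (a).

**Step 3: the case $i=m$.** Let $y=2m$. Call an element *negligible* if it is $\lesssim z(O',U)$ for some $O'<U<\{y\}$. Negligible elements form an order-convex subspace. By (5), no $z(O',S)$ with $\max S=y$ is negligible.

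Order the $(m-1)$-sets $B$ between $O$ and $y$ by the value of $z(O,B\cup\{y\})$ modulo negligible elements. This is an invariant total preorder. To see that it is nontrivial, take $O<O'<S$ with $\max S=y$. By (4),
$$z(O',S)=z(O,S)-z(O,O'^-\cup\{y\})+\text{negligible terms},$$
and the left side is not negligible. Lemma 5 now supplies a first listed index, which is at most $m-1$. The half of a split that omits $y$ contributes a negligible term, so we obtain form (b). $\square$

*Proof of Theorem 4, part 2.* Mark at most one rank in $[m]$ for each test. For a pooled test, mark the rank from Lemma 6, read in the original direction of the line. For a subsampled test, apply Lemma 5 to the order of the elements $[S]$, and mark the first listed index in $[\sqrt m,m-\sqrt m]$, if there is one.

**The alternative.** Divided by $m$, the marked ranks cut $[0,1]$ into at most $K+1$ pieces. Choose an interval $I$ of length $\epsilon$ at distance at least $\frac12(\frac1{K+1}-\epsilon)$ from these points and from 0 and 1.

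Start with two uniform samples on $[0,1]$. Map the points of the first sample that lie in $I$ affinely onto the lower half of $I$, and those of the second onto the upper half. Leave all other points alone. The resulting distributions are at distance $\epsilon$.

We may analyze these samples in the limit orders. To justify this, partition $[0,1]$ into short cells, with a boundary at the midpoint of $I$. Map the cells increasingly into an infinite set that realizes the finitely many relevant signs. The distance remains at least $\epsilon$, and the probability that two observations collide can be made arbitrarily small.

Consider the order statistics of $S,S',R$ whose ranks are marked or lie outside $[\sqrt m,m-\sqrt m]$. With probability $1-o(1)$, uniformly over menus, they all lie outside $I$. On this event the modification changes neither their values nor their ranks in the pooled sample.

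**Pooled tests.** If all $W(A)$ are equivalent, the test never rejects. Otherwise we first show that $\Pr[\operatorname{pos}(A)=k]\le3/4$ for uniform $A$ and every $k$.

Any possible value has $k<2m$. Take $k'=k+1$ in form (a), and a neighbor $k'$ of $k$ in $[2m-1]$ in form (b). With probability at least $1/2$, the points $k,k'$ lie in different halves. On that event, exchanging them turns $\operatorname{pos}=k$ into $\operatorname{pos}=k'$. So $\operatorname{pos}\ne k$ on at least half of that event, as required.

The rejected splits have uniform measure at most $0.05$ and are upward closed for $W$. If there are any, let $k_0$ be the least value of $\sigma\operatorname{pos}$ among them. Every split with $\sigma\operatorname{pos}>k_0$ is rejected. Hence $\{\sigma\operatorname{pos}\ge k_0\}$ has measure at most $0.8$, and it contains all rejected splits. The modification preserves $\operatorname{pos}$ with probability $1-o(1)$, so the power is at most $0.8+o(1)$.

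**Subsampled tests.** Before the modification, $[R]\preceq[S]$ and $[R]\preceq[S']$ hold together with probability at least $1/4$, by the symmetry used in Lemma 1. By Lemma 5, the preserved order statistics decide both comparisons unless $R$ ties with $S$ or $S'$ at the marked rank $i$.

Such a tie has probability $o(1)$. Condition on the points shared by $R$ and $S$, and on the union of their unshared points. A tie must occur at a shared point $t$ with
$$\#\{\text{shared}\le t\}+\tfrac12\#\{\text{unshared}<t\}=i.$$
There is at most one such $t$. Since $\sqrt m\le i\le m-\sqrt m$, with probability $1-o(1)$ any such $t$ has at least $m^{1/4}$ unshared points on each side. A tie requires those below $t$ to be divided equally between $R$ and $S$, and this hypergeometric probability is $o(1)$. The same holds for $S'$.

By Lemma 1 the power is at most $3/4+o(1)$. So all $K$ tests have power at most $0.8+o(1)$ against the same pair. $\square$

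# B Discussions

**Future Work** Theorem 1 leaves gaps in the dependence on $V$ and $\epsilon$. Its quadratic lower bound is specific to the subsampled estimator, as the coordinate row of Table 1 shows. For pooled tests with general losses we prove the impossibility in Theorem 4, but no lower bound polynomial in $L$. Our lower bounds also do not cover a loss or kernel learned from an unrestricted family on separate data.

**Computation Issues** The loss in Theorem 1 is a regularized linear combination of members of $\mathcal F$. Its regularizer is defined by a supremum over martingales, and we do not claim that it can be computed efficiently.
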